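# Integer Programming with Small Graver Norm and Small Branch-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integer programs with a separable convex objective and a variable number $n$ of unknowns. Eisenbrand, Hunkenschröder, Klein, Koutecký, Levin and Onn solved them in time $g(a,d)\operatorname{poly}(n,L)$, where $a$ bounds the coefficients, $d$ is the smaller of the primal and dual treedepth, and $L$ is the input length. The recent solution of the 4-block problem also allows a few arbitrary columns.

We replace both $a$ and $d$ by weaker parameters. Integer programming is fixed-parameter tractable whenever deleting a few given columns, with arbitrary entries, leaves a matrix of small *branch-width* whose Graver basis has small *maximum norm*. If a decomposition is supplied, its leaves may also be totally unimodular blocks of any size. One theorem then covers bounded treedepth, 4-block programs, fixed dimension and total unimodularity.

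The proof rests on two structural results. First, a Graver element carries only a bounded vector across any separation of small order. Second, an integer vector whose image is divisible by a suitable modulus $M=n^{o(1)}$ splits into two sign-compatible halves with equal images.

## 1 Introduction

We study the problem

$$\min\{f(y,x)\mid Cy+Ax=b,\ l\le (y,x)\le u,\ (y,x)\in\mathbb Z^{r+n}\}.\tag{IP}$$

Here $A\in\mathbb Z^{m\times n}$, $C\in\mathbb Z^{m\times r}$, and $b,l,u$ are finite integer vectors. The function $f$ is separable convex, is integral on integer points, and is given by a comparison oracle. Let $f_{\max}$ be the largest difference of two values of $f$ on the integer points of $[l,u]$, and let $L$ be the encoding length of $A,C,b,l,u,f_{\max}$. Time counts arithmetic operations and oracle queries.

Put $a=\max\{2,\|A\|_\infty\}$ and $d=\min\{\operatorname{td}_P(A),\operatorname{td}_D(A)\}$. The main theorem of Eisenbrand et al. [7] solves (IP) with $r=0$ in time $g(a,d)\operatorname{poly}(n,L)$. Koutecký, Lassota and Ligthart [16] extended this to time $g(r,a,d)\operatorname{poly}(n,L)$.

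We use two different measures of $A$. The numeric one is $g_\infty(A)$, the largest absolute value of an entry of a Graver basis element. The structural one is the branch-width $\operatorname{bw}(A)$ of the column matroid. Both depend only on the kernel of $A$, and both are bounded in terms of $a$ and $d$.

**Theorem 1.** *There are a computable function $g$ and an algorithm which, given an instance of (IP) and an integer $\gamma\ge g_\infty(A)$, solves the instance in time*
$$g(r,\gamma,\operatorname{bw}(A))\operatorname{poly}(n,L).$$

Theorem 1 implies both results above, and it is new already for $r=0$. It covers matrices that cannot be brought to bounded $a$ and $d$ by row operations and the deletion of boundedly many columns (Section 4).

The result of [7] is incomparable with the tractability of totally unimodular matrices and with Lenstra's theorem [17]. The following variant contains all three. In a *unimodular decomposition*, a leaf may hold a whole totally unimodular block instead of one column.

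**Theorem 2.** *Suppose that $f$ has an evaluation oracle. Given $\gamma\ge g_\infty(A)$ and a unimodular decomposition of $A$ of width $\beta$, (IP) can be solved in time $g(r,\gamma,\beta)\operatorname{poly}(n,L)$ for a computable function $g$.*

A totally unimodular $A$ has $\gamma=1$ and $\beta=0$. None of the three parameters can be dropped unless $\mathsf P=\mathsf{NP}$ (Section 5).

Most of our work goes into the next statement, which handles the columns of $C$. Write $x\sqsubseteq z$ if every $x_i$ lies between $0$ and $z_i$.

**Theorem 3 (Halving).** *There is a computable function $g$ such that, from positive integers $\gamma,\beta,q,n$, one can compute a positive integer $M\le g(\gamma,\beta,q)\,n^{1/q}$ with the following property. Let $A$ have $n$ columns, $g_\infty(A)\le\gamma$, and a unimodular decomposition of width at most $\beta$. Then for every $z\in\mathbb Z^n$ with $Az\in M\cdot A\mathbb Z^n$ there is an integer vector $x\sqsubseteq z$ with $2Ax=Az$.*

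### 1.1 Related Work

**Depth parameters.** The running times of [7] have been improved, for example in [12, 15]. Chan et al. [3] and Briański et al. [2] made the parameters invariant under row operations, and [2] shows that the $\ell_1$-norm $g_1(A)$ of the Graver basis suffices as the only parameter. Bounded incidence treedepth and bounded coefficients do not suffice [6].

**Width parameters.** In [7], (IP) with $r=0$ is also solved when $g_\infty(A)$ and the primal treewidth are small, or when $a$, $g_1(A)$ and the dual treewidth are small. Cunningham and Geelen [5] gave a pseudopolynomial algorithm for nonnegative matrices of bounded branch-width. Our dynamic program has the same shape as theirs, and the new point is the bound on its tables. Totally unimodular subsystems with a small boundary were considered in [13].

**Arbitrary columns.** Guessing residues of the global variables originates in [4] and was developed in [8]. Ligthart [18] showed that integer decomposition properties make value functions convex along lines of a sublattice, and proved such properties for bounded treedepth. The passage from lines to subspaces in [16] settled the 4-block problem. For linear objectives this was done independently in [14].

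We use this framework in Section 2.5 and claim no novelty for it. By [16], it does not extend to all tractable matrices of bounded fractionality. Theorem 3 shows that it does extend to decompositions of unbounded depth when $g_\infty(A)$ is bounded.

| Parameters of $A$ | Arbitrary columns | Reference |
|---|---|---|
| $a,\ d$ | none | [7] |
| $g_\infty,\operatorname{tw}_P$ or $a,g_1,\operatorname{tw}_D$ | none | [7] |
| $g_1$, or $a,d$ after row operations | none | [2, 3] |
| $a,\ d$ | $r$ | [16] |
| $g_\infty,\ \operatorname{bw}$ | $r$ | Theorem 1 |

*Table 1. Fixed-parameter tractable classes. The last contains all the others. We do not optimize running times, and the specialized algorithms are faster on their own classes.*

**Organization.** Section 2 derives Theorems 1 and 2 from Theorem 3, which is proved in Section 3. Section 4 gives applications, and Section 5 shows that each parameter is needed.

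## 2 An Algorithm for IP with Small Graver Norm and Branch-Width

Norms and distances are in $\ell_\infty$ unless marked otherwise. For $X\subseteq[n]$, let $\bar X=[n]\setminus X$, and let $\mathbb Z^X$ be the set of vectors in $\mathbb Z^n$ supported on $X$. The vector $x_X$ arises from $x$ by zeroing the entries outside $X$. We write $A_X$, $\operatorname{span}X$ and $\operatorname{rk}X$ for the columns indexed by $X$, their span and their rank. Throughout, $\gamma\ge\max\{1,g_\infty(A)\}$ and $\kappa=\gamma!$.

### 2.1 Graver Bases and Augmentation

A sum $z=\sum_j x^j$ is *conformal* if $x^j\sqsubseteq z$ for all $j$. Every subsum is then also $\sqsubseteq z$. By induction on the $\ell_1$-norm, every element of a lattice in $\mathbb Z^n$ is a conformal sum of $\sqsubseteq$-minimal nonzero elements of that lattice. For the lattice $\ker_{\mathbb Z}A$, these minimal elements form the *Graver basis* $\mathcal G(A)$.

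For $r=0$, the problem (AugIP) is the following. Given a feasible $x$ and $\mu\in\mathbb N$, find $\mathbf h\in\ker_{\mathbb Z}A$ such that $x+\mu\mathbf h$ is feasible and at least as good as every feasible point $x+\mu\mathbf g$ with $\mathbf g\in\mathcal G(A)\cup\{0\}$.

**Proposition 4 (Augmentation [7, Section 2.1]).** *Given a feasible solution, (IP) with $r=0$ can be solved with $O(n\log(2+\|u-l\|)\log(2+f_{\max}))$ comparisons and calls to (AugIP).*

### 2.2 The Matroid of $A$ and Branch-Width

For $X\subseteq[n]$ let
$$W_X=\operatorname{span}X\cap\operatorname{span}\bar X,\qquad \lambda(X)=\dim W_X=\operatorname{rk}X+\operatorname{rk}\bar X-\operatorname{rk}[n].$$
The function $\lambda$ is invariant under complementation, and $\lambda(X\cup Y)\le\lambda(X)+\lambda(Y)$.

**Definition 5 (Decomposition).** A set $X$ is *unimodular* if $A_X$ has the same kernel as some totally unimodular matrix. Every single column is unimodular.

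A *unimodular decomposition* is a tree with inner nodes of degree three, whose leaves are the parts of a partition of $[n]$ into nonempty unimodular sets. Each edge splits the columns into two sets $X,\bar X$, and the *width* is the largest such $\lambda(X)$. A *branch decomposition* has only singleton parts, and $\operatorname{bw}(A)$ is the least width of one.

**Proposition 6 (Oum and Seymour [19]).** *A branch decomposition of width at most $3\operatorname{bw}(A)+3$ can be found in fixed-parameter time with parameter $\operatorname{bw}(A)$.*

**Lemma 7 (Denominators).** *Let $B$ be a set of independent columns. With respect to $B$, every column in $\operatorname{span}B$ has coordinates of absolute value at most $\gamma$, and every vector of $A\mathbb Z^n\cap\operatorname{span}B$ has coordinates in $\frac1\kappa\mathbb Z$. In particular, $\kappa(A\mathbb Z^n\cap\operatorname{span}X)\subseteq A\mathbb Z^X$ for all $X$.*

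*Proof.* Extend $B$ to a basis. For a column $j$ outside the basis, the primitive kernel vector supported on the basis and $j$ is a Graver element. Up to sign, the coordinates of column $j$ are the other entries of this vector divided by its $j$-th entry. The remaining claims follow by taking integer combinations. ∎

Problem (AugIP) and Theorem 3 depend only on the kernel of $A$. When treating them, we assume that $A$ is *normalized*: we fix a basis and replace each column by $\kappa$ times its coordinate vector. Then $A$ is an integer matrix of rank $m$, it contains $\kappa I_m$, and its entries are bounded by $\kappa\gamma$.

### 2.3 Bounding States

**Definition 8 (Atoms and states).** Let $\Lambda^X=\{x_X\mid x\in\ker_{\mathbb Z}A\}$. The *state* of $x\in\Lambda^X$ is $Ax$. The states form the lattice $G_X=A\mathbb Z^X\cap A\mathbb Z^{\bar X}$, which spans $W_X$. An *atom* of $X$ is a $\sqsubseteq$-minimal nonzero element of $\Lambda^X$.

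An atom may have arbitrarily large support, so a bound on its entries does not directly bound its state. We bound the state by completing the atom to a kernel vector with suitable signs.

**Lemma 9 (Atom Lemma).** *If $\lambda(X)\le k$, then every atom $x$ of $X$ satisfies $\|Ax\|\le\Gamma:=(k+1)\kappa\gamma^2$.*

*Proof.* Fix a row $i$. As $-x$ is also an atom, it suffices to bound $(Ax)_i$ from above. The set $O$ of columns with a zero in row $i$ has rank $m-1$. Hence
$$\operatorname{rk}\bar X-\operatorname{rk}(\bar X\cap O)\le\operatorname{rk}\bar X+\operatorname{rk}(X\cap O)-(m-1)\le k+1.$$
So $\bar X$ has a basis $B$ with $|B\setminus O|\le k+1$.

Choose $y\in\mathbb Z^{\bar X}$ with $A(x+y)=0$. For each $j\in\bar X\setminus B$, some integer kernel vector is supported on $B\cup\{j\}$ and is nonzero at $j$. By adding multiples of these vectors to $y$, we ensure that $A_{ij}y_j\ge0$ for all such $j$.

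Write $x+y$ as a conformal sum of Graver elements. Since $x$ is an atom, one summand has the form $x+y'$ with $y'\sqsubseteq y$. Row $i$ of $A(x+y')=0$ gives
$$(Ax)_i\le-\sum_{j\in B\setminus O}A_{ij}y'_j\le(k+1)\cdot\kappa\gamma\cdot\gamma.\qquad∎$$

**Proposition 10 (Steinitz Lemma [10]).** *Vectors of norm at most $\Gamma$ that sum to zero in a $k$-dimensional normed space can be ordered so that all prefix sums have norm at most $k\Gamma$.*

A vector in a $k$-dimensional subspace is determined by $k$ fixed coordinates. Such a subspace therefore has at most $(2\rho+1)^k$ integer points of norm at most $\rho$. The next proof uses the prefix-sum argument of [7].

**Lemma 11 (State Lemma).** *If $\lambda(X)\le k$ and $\mathbf g\in\mathcal G(A)$, then $\|A\mathbf g_X\|\le\Gamma':=\Gamma(2k\Gamma+1)^k$.*

*Proof.* Decompose $\mathbf g_X$ and $\mathbf g_{\bar X}$ conformally into atoms of $X$ and of $\bar X$. Their states lie in $W_X$, have norm at most $\Gamma$, and sum to zero. Order them by Proposition 10.

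By minimality of $\mathbf g$, the states of no nonempty proper subfamily sum to zero. So the nonempty prefixes have distinct sums, and there are at most $(2k\Gamma+1)^k$ atoms. ∎

### 2.4 Solving the Augmentation Problem

**Proposition 12 (Hochbaum and Shanthikumar [11]).** *If $r=0$, $A$ is totally unimodular and $f$ has an evaluation oracle, then (IP) is solvable in polynomial time.*

**Lemma 13 (Augmentation Lemma).** *Given a branch decomposition of width $\beta$, (AugIP) can be solved in time $g(\gamma,\beta)\operatorname{poly}(n,L)$. With an evaluation oracle, a unimodular decomposition suffices.*

*Proof.* Unless the tree is a single node, subdivide an edge and take the new node as the root. Identify each node with the set $X$ of columns below it. Call an integer vector $\mathbf h$ *admissible* if $\|\mathbf h\|\le\gamma$ and $l\le x+\mu\mathbf h\le u$.

Take $\Gamma'$ from Lemma 11 with $k=\beta$. For every node $X$ and every integer $t\in W_X$ with $\|t\|\le\Gamma'$, we store an admissible $\mathbf h(X,t)\in\mathbb Z^X$ with image $t$, or leave the entry undefined. A node has at most $(2\Gamma'+1)^\beta$ entries, and they can be listed by linear algebra.

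- At a leaf, we store an admissible vector with image $t$ that minimizes $f(x+\mu\mathbf h)$. For a single column we enumerate. For a larger unimodular set, we express its columns in a basis of that set, which gives a totally unimodular matrix, and use Proposition 12.
- At a node with children $X',X''$, we store the best of the defined sums $\mathbf h(X',t')+\mathbf h(X'',t'')$ with $t'+t''=t$.

Let $\mathbf g\in\mathcal G(A)\cup\{0\}$ be admissible. By Lemma 11, $A\mathbf g_X$ indexes an entry at every node $X$. By induction and separability, this entry is defined and is at least as good as $\mathbf g_X$. Hence $\mathbf h([n],0)$ solves (AugIP). ∎

### 2.5 The Proof

We need two facts about fixed dimension.

**Proposition 14 ([16, Lemma 1]).** *Let $\psi:\mathbb Z^s\to\mathbb R$ satisfy $2\psi(v)\le\psi(v-e)+\psi(v+e)$ for all $v,e\in\mathbb Z^s$. Then $v\mapsto\psi(2sv)$ extends to a convex function on $\mathbb R^s$.*

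**Proposition 15 (Veselov et al. [20]).** *A convex function on $\mathbb R^s$ can be minimized over the integer points of a Euclidean ball of radius $\rho$ in time $2^{O(s^2\log s)}\operatorname{poly}(\log\rho)$, using only comparisons at integer points.*

*Proof of Theorems 1 and 2.* For Theorem 1, first compute a decomposition by Proposition 6. Let $\beta\ge1$ bound the width. We follow [16, 18].

*Step 1: Removing the bounds.* Let $\pi$ be the coordinatewise projection onto $[l,u]$. For $\xi\in\mathbb Z^{r+n}$ put
$$\tilde f(\xi)=f(\pi\xi)+(f_{\max}+1)\|\xi-\pi\xi\|_1.$$
This is the restriction of a separable convex function. Two of its values are compared by comparing the $\ell_1$-terms and, in case of a tie, querying the oracle. With an evaluation oracle, $f_{\max}$ can be found by binary search, so $\tilde f$ can be evaluated. Every point in $[l,u]$ is better under $\tilde f$ than every point outside.

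*Step 2: The value function.* Using the Hermite normal form, compute the set of $y\in\mathbb Z^r$ with $b-Cy\in A\mathbb Z^n$. If it is empty, (IP) is infeasible. Otherwise it equals $y^0+Q\mathbb Z^s$, where $Q$ has $s\le r$ independent columns. Define
$$\psi(v)=\min\{\tilde f(y,x)\mid y=y^0+Qv,\ Ax=b-Cy,\ x\in\mathbb Z^n\}.$$

To find a minimizer for a given $v$, compute any integer solution $\xi=(y,x)$ of the equations. Every minimizer is within distance $\|\xi-\pi\xi\|_1$ of $[l,u]$. So Proposition 4 and Lemma 13 apply with bounds of polynomial length. If $s=0$, this finishes the proof.

*Step 3: Midpoint convexity.* Take $M$ from Theorem 3 with $q=r$. Let $v\in\mathbb Z^s$ and $e\in M\mathbb Z^s$, and let $x^\pm$ attain $\psi(v\pm e)$. Since $CQ\mathbb Z^s\subseteq A\mathbb Z^n$, Theorem 3 applies to $z=x^+-x^-$ and gives $x\sqsubseteq z$ with $2Ax=Az$.

Both $x^-+x$ and $x^+-x$ satisfy the equations for $v$. They lie coordinatewise between $x^-$ and $x^+$, and their sum is $x^-+x^+$. Convexity in each coordinate yields $2\psi(v)\le\psi(v-e)+\psi(v+e)$.

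*Step 4: Minimization.* By Proposition 14, for each $v^0\in\{0,\dots,2sM-1\}^s$ the function $v\mapsto\psi(v^0+2sMv)$ has a convex extension. Minimize it by Proposition 15 over a ball of radius $2^{\operatorname{poly}(n,L)}$ containing all $v$ for which $y$ obeys its bounds.

If the best point found lies in $[l,u]$, it is optimal. Otherwise (IP) is infeasible. The number of choices of $v^0$ is at most $(2rM)^r\le(2r\,g(\gamma,\beta,r))^r\,n$, which gives the claimed time. ∎

## 3 The Halving Theorem

We halve $z$ on larger and larger sets of columns, merging $T$ sets at a time. Each round of merging loses a factor in the divisibility of the partial solutions. The key point is that *this factor does not depend on $T$*, provided that the modulus is a multiple of a number that does. There are $O(\log n/\log T)$ rounds, so a large constant $T$ makes the total loss $O(n^{1/q})$.

Sections 3.2 and 3.3 prove the bound that is independent of $T$. Sections 3.4 and 3.5 turn it into a merging step, and Section 3.6 carries out the recursion.

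### 3.1 Flats and Closed Sets

Let $A$ be normalized and put $k=2\beta$. A *type* of $X$ is the state of an atom of $X$. A *flat* of $X$ is a subspace spanned by types of $X$. Both $\{0\}$ and $W_X$ are flats.

If a subspace $F$ is spanned by $j$ integer vectors of norm at most $\Gamma$, and $p\notin F$ is an integer vector, then
$$\operatorname{dist}(p,F)\ge\frac1{(j+1)!\,\Gamma^j}.\tag{1}$$
To see this, append $p$ to a basis chosen from these vectors and expand a nonzero maximal minor along $p$. This gives an integer functional of $\ell_1$-norm at most $(j+1)!\,\Gamma^j$ that vanishes on $F$ but not on $p$.

By (1) and Lemmas 9 and 11, there is an integer $c\ge2$, computable from $\gamma$ and $\beta$, such that whenever $\lambda(X)\le k$:

- $X$ has at most $c$ types;
- all types, and all vectors $A\mathbf g_X$ with $\mathbf g\in\mathcal G(A)$, have norm at most $c$;
- an integer vector outside a flat has distance at least $1/c$ from it.

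The constants $c,c_1,c_2,c_3,D$ in this section depend only on $\gamma$ and $\beta$.

**Definition 16 (Closed set).** A subset $\mathcal S$ of a lattice $\Lambda\subseteq\mathbb Z^n$ is *closed* if $x+y\in\mathcal S$ whenever $x,x'\in\mathcal S$, $y\in\Lambda$ and $y\sqsubseteq x'-x$.

Every subset defined by bounds on the coordinates is closed.

**Lemma 17 (Faces).** *Let $\mathcal S$ be closed. The maximizers of a linear function on $\mathcal S$ form a closed set. The span of $\mathcal S-\mathcal S$ is spanned by minimal nonzero elements of $\Lambda$.*

*Proof.* Let $x,x'$ be maximizers and let $y\sqsubseteq x'-x$ lie in $\Lambda$. Then $x+y$ and $x'-y$ belong to $\mathcal S$ and sum to $x+x'$, so both are maximizers. For the second claim, decompose a difference conformally into minimal elements. Each of them lies in $\mathcal S-\mathcal S$. ∎

### 3.2 Flags of Flats

Fix $X$ with $\lambda(X)\le k$. For $z\in\Lambda^X$, let $\langle z\rangle$ be the span of the states of all $y\in\Lambda^X$ with $y\sqsubseteq z$. This is a flat.

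**Definition 18 (Witness).** A vector $z\in\Lambda^X$ is an *$R$-witness* for a flat $F$ if

- (W1) $\langle z\rangle\subseteq F$, and
- (W2) $\operatorname{dist}(Az,F')\ge R$ for every flat $F'$ that does not contain $F$.

Informally, the box between $0$ and $z$ lets the state move far in all directions of $F$, and not at all in any other direction. The zero vector is an $R$-witness for $\{0\}$ for every $R$. Put $c_1=8c^52^c$.

**Lemma 19 (Extension).** *Let $R\ge c_1$ and $x,x',x''\in\Lambda^X$. Suppose that $x'-x$ is an $R$-witness for $F$ and that $\operatorname{dist}(A(x''-x),F)\ge R$. Then the smallest box containing $x,x',x''$ contains points $v,v'\in\Lambda^X$ such that $v'-v$ is an $(R/c_1)$-witness for a flat $F^+\supset F$ of dimension $\dim F+1$.*

*Proof.* The *spread* of a box is the maximum of $\operatorname{dist}(A(w'-w),F)$ over all $w,w'\in\Lambda^X$ in the box. By (W1), the smallest box containing $x$ and $x'$ has spread $0$. Enlarge it to the smallest box containing $x,x',x''$, moving one bound by one unit at a time. The final spread is at least $R$.

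If a step adds a lattice point $w$, then some atom $y\sqsubseteq w-x$ is nonzero in the coordinate concerned, and $w-y$ lies in the previous box. So each step increases the spread by at most $2c$. Put $\eta=R/(8c^3)\ge2c$, and stop at a box with spread in $[\eta,2\eta]$. Let $\mathcal S$ be its set of points of $\Lambda^X$.

*A long edge.* Let $P$ be the image of $\operatorname{conv}(A\mathcal S)$ in $W_X/F$, with the quotient norm. By Lemma 17, every edge of $P$ is parallel to the image of a type. A vertex is determined by the directions of the edges leaving it, so $P$ has at most $2^c$ vertices. Its graph is connected and its diameter is at least $\eta$. Hence some edge has length at least $\eta/2^c$.

Let this edge be parallel to the type $t\notin F$, let $w,w'\in\mathcal S$ map to its ends, and put $F^+=F+\mathbb Rt$.

*Moving the ends.* Decompose $x-w$ conformally into atoms. Adding any subsum to $w$ gives a point of $\mathcal S$, so each type outside $F$ occurs at most $2c\eta$ times. Let $v$ be $w$ plus all the atoms whose state lies in $F$. Then $v\in\mathcal S$ has the same image in $P$ as $w$, and
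$$\|A(x-v)\|\le2c^3\eta=R/4.$$
Define $v'$ in the same way from $w'$ and $x'$.

*Verification.* The points of $\mathcal S$ that map to the edge form a closed set containing $v$ and $v'$. This gives (W1) for $v'-v$ and $F^+$.

For (W2), let $F'$ be a flat that does not contain $F^+$. If $F\not\subseteq F'$, then $\operatorname{dist}(A(v'-v),F')\ge R-R/2$, by (W2) for $x'-x$. Otherwise $t\notin F'$. We have $A(v'-v)\in\mu t+F$ with $|\mu|\ge\eta/(c2^c)$. So the distance is at least $|\mu|/c\ge R/c_1$. ∎

**Lemma 20 (Flag Lemma).** *For all $R\ge1$ and $z\in\Lambda^X$ there are flats $F^0\subseteq\dots\subseteq F^k=W_X$, each with an $R$-witness, such that consecutive dimensions differ by at most one and*
$$F^0\subseteq\langle z\rangle,\qquad\operatorname{dist}(Az,F^0)\le2c_1^kR.$$

*Proof.* Put $R_i=c_1^{k-i}R$. Choose $i$ maximal such that some flat $F^0$ of dimension $i$ has an $R_i$-witness $x'-x$ with $x,x'\in\Lambda^X$ and $x,x'\sqsubseteq z$. The value $i=0$ qualifies. As $A(x'-x)\in\langle z\rangle$, (W2) gives $F^0\subseteq\langle z\rangle$.

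If $\operatorname{dist}(Az,F^0)\ge2R_i$, then $i<k$, and Lemma 19 applies with $x''=0$ or $x''=z$. This contradicts maximality.

Now apply Lemma 19 repeatedly until $W_X$ is reached. Each time, let $x''-x$ be a large multiple of an atom whose state is outside the current flat. The flat of dimension $j$ receives an $R_j$-witness. Pad the chain with copies of $W_X$. ∎

### 3.3 Bounding Torsion

In Sections 3.3–3.5, fix a partition $X_0,\dots,X_T$ of $[n]$ with $\lambda(X_\ell)\le k$ for all $\ell$. Empty parts are allowed. We abbreviate $x_{X_\ell},W_{X_\ell},G_{X_\ell}$ to $x_\ell,W_\ell,G_\ell$, and put
$$\Lambda=\bigoplus_\ell\Lambda^{X_\ell},\qquad H=A\Lambda=\sum_\ell G_\ell.$$
The minimal nonzero elements of $\Lambda$ are the atoms of the parts. Let $\mathcal T$ be the set of their states, so $|\mathcal T|\le(T+1)c$. Define
$$D=\big((c^2)!\big)^k.$$

**Lemma 21 (Torsion Lemma).** *For every $E$ there is a number $N_1$, computable from $\gamma,\beta,T,E$, with the following property. If $z\in\Lambda$, $p\in H$ and $\|Az-Np\|\le E$ for some real $N\ge N_1$, then*
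$$Dp\in\sum_\ell\big(G_\ell\cap\langle z_\ell\rangle\big).$$

*Proof.* By Cramer's rule, there is a computable integer $J\ge1$ such that the linear relations among any list of at most $(T+1)k$ types are spanned by integer relations with coefficients bounded by $J$. Put $R=c^2J$.

*Claim.* For each $\ell$, let $F_\ell$ be a flat of $X_\ell$ with an $R$-witness. Then every tuple in $\prod_\ell F_\ell$ with sum zero is a linear combination of tuples $(A\mathbf g_0,\dots,A\mathbf g_T)$ that lie in $\prod_\ell F_\ell$ and have $\mathbf g\in\mathcal G(A)$.

To prove the claim, decompose the witness $w_\ell$ of $F_\ell$ conformally into atoms. The types occurring fewer than $J$ times contribute a vector of norm less than $R$. By (W1) and (W2), the other types span $F_\ell$. Choose a basis among them.

By linearity, we may assume that the given tuple has integer coordinates bounded by $J$ in these bases. Its $\ell$-th entry is then $A(x'_\ell-x_\ell)$ for two subsums $x_\ell,x'_\ell$ of the decomposition of $w_\ell$.

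The vector $\sum_\ell(x'_\ell-x_\ell)$ lies in the kernel, so it is a conformal sum of Graver elements. For each summand $\mathbf g$, the vector $x_\ell+\mathbf g_\ell\in\Lambda^{X_\ell}$ lies between $x_\ell$ and $x'_\ell$, and is therefore $\sqsubseteq w_\ell$. By (W1), $A\mathbf g_\ell\in F_\ell$. This proves the claim.

Apply Lemma 20 to each $z_\ell$ to obtain flats $F^j_\ell$, and put
$$U^j=\sum_\ell F^j_\ell,\qquad H^j=\sum_\ell(G_\ell\cap F^j_\ell).$$
We have $N\operatorname{dist}(p,U^0)\le E+2(T+1)c_1^kR$. For large $N_1$, (1) forces $p\in U^0$. Also $p\in H^k$ and $F^0_\ell\subseteq\langle z_\ell\rangle$. It therefore suffices to prove, and apply for $j=k,\dots,1$,
$$(c^2)!\,(H^j\cap U^{j-1})\subseteq H^{j-1}.\tag{2}$$

For each $\ell$ with $F^j_\ell\ne F^{j-1}_\ell$, choose $e_\ell$ with $G_\ell\cap F^j_\ell=(G_\ell\cap F^{j-1}_\ell)+\mathbb Ze_\ell$. Let $(e_i)_{i\in I}$ be a maximal subfamily that is linearly independent modulo $U^{j-1}$.

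Consider an $e_\ell$ with $\ell\notin I$. Use the flats $F^j_i$ for $i\in I\cup\{\ell\}$ and $F^{j-1}_i$ for all other $i$. Their product contains a tuple with sum zero whose $\ell$-th entry is outside $F^{j-1}_\ell$. By the claim, it contains such a tuple coming from a Graver element $\mathbf g$.

Thus $A\mathbf g_\ell\in\mu e_\ell+(G_\ell\cap F^{j-1}_\ell)$ for an integer $\mu\ne0$. Since $\|A\mathbf g_\ell\|\le c$ and $\operatorname{dist}(e_\ell,F^{j-1}_\ell)\ge1/c$, we have $|\mu|\le c^2$. The equation $A\mathbf g=0$ gives $\mu e_\ell\in H^{j-1}+\sum_{i\in I}\mathbb Ze_i$. Consequently
$$(c^2)!\,H^j\subseteq H^{j-1}+\sum_{i\in I}\mathbb Ze_i.$$
For a vector in $U^{j-1}$, the coefficients of the $e_i$ vanish by independence. This proves (2). ∎

### 3.4 From Real Points to Integer Vectors

**Lemma 22 (Near-convexity).** *If $\mathcal S\subseteq\Lambda$ is closed, then every point of $\operatorname{conv}(A\mathcal S)$ is within distance $E_0=(T+1)^2kc^2$ of $A\mathcal S$.*

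*Proof.* Let $x,x'\in\mathcal S$ and $\theta\in[0,1]$. Decompose $x'-x$ conformally into atoms, with $\nu_t$ atoms of state $t$. Add $\lfloor\theta\nu_t\rfloor$ of them to $x$ for each $t$. The result lies in $\mathcal S$, and its image is within $(T+1)c^2$ of $(1-\theta)Ax+\theta Ax'$.

By Carathéodory's theorem, a general convex combination is formed in at most $(T+1)k$ such steps. The errors at most add up. ∎

For $z\in\Lambda$ put $P(z)=\operatorname{conv}\{Ax\mid x\in\Lambda,\ x\sqsubseteq z\}$. We remove the error in Lemma 22 by simultaneous approximation, in the manner of Frank and Tardos [9].

**Lemma 23 (Exact Multiples).** *There is a positive integer $N_0$, computable from $\gamma,\beta,T$, with the following property. Let $N$ be a positive multiple of $N_0$, and let $p\in H$ satisfy $2Np\in P(z)$. Then $Ax=Np$ for some $x\in\Lambda$ with $x\sqsubseteq z$.*

*Proof.* Put $\varepsilon=1/(3(T+1)c^2)$, $K=\varepsilon^{-(T+1)c}$ and $N_0=K!\,E_0$. By Lemma 22, there is a $y\in\Lambda$ with $y\sqsubseteq z$ and $\|Ay-2Np\|\le E_0$. Decompose $y$ conformally into atoms, with $\nu_t$ atoms of state $t$.

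Dirichlet's theorem gives an integer $j\in[1,K]$ and integers $m_t\ge0$ with $|j\nu_t/(2N)-m_t|\le\varepsilon$ for all $t\in\mathcal T$. Then
$$\Big\|\sum_t m_tt-jp\Big\|\le\frac13+\frac{jE_0}{2N}<1,$$
so $\sum_tm_tt=jp$.

If $m_t\ge1$, then $j\nu_t/(2N)\ge m_t/2$. Hence $Nm_t/j$ is always an integer in $[0,\nu_t]$. Let $x$ be the sum, over all $t$, of that many atoms of state $t$. ∎

### 3.5 Merging

For $Y\subseteq X_0$, let $Z(Y)$ be the flat spanned by the states of $\Lambda^{X_0}\cap\mathbb Z^Y$. Adding one column to $Y$ raises its dimension by at most one. So there are sets $Y_0\subseteq\dots\subseteq Y_k$ such that the flats $Z_j=Z(Y_j)$ lead from $Z_0=\{0\}$ to $Z_k=W_0$ in steps of dimension at most one.

**Lemma 24 (Rounding).** *Let $z\in\Lambda$ with $z_0=0$, let $p\in H$, and let $1\le j\le k$. Suppose that $Np\in P(z)+Z_j$, where the real number $N$ exceeds a threshold computable from $\gamma,\beta,T$. Then some $p'\in H\cap(Dp+Z_j)$ satisfies*
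$$\frac N{3D}\,p'\in P(z)+Z_{j-1}.$$

*Proof.* The polyhedron $P'=P(z)+Z_{j-1}$ contains $0$. It equals $\operatorname{conv}(A\mathcal S)$ for the closed set
$$\mathcal S=\{x\in\Lambda\mid x_0\in\mathbb Z^{Y_{j-1}},\ x_\ell\sqsubseteq z_\ell\text{ for }\ell\ge1\}.$$
If $Z_j=Z_{j-1}$, take $p'=Dp$. Otherwise choose $e$ with $G_0\cap Z_j=(G_0\cap Z_{j-1})+\mathbb Ze$. Then $N(p+\rho e)\in P'$ for some real $\rho$.

Let $\alpha$ be a point of $\frac1D\mathbb Z$ nearest to $\rho$. Changing the sign of $e$ if needed, assume $\alpha\ge\rho$. We show that $p'=D(p+\alpha e)$ works.

For $\tau\in[0,N]$ define $h(\tau)=\max\{\omega\mid\tau p+\omega e\in P'\}$. This function is finite because $e\notin Z_{j-1}$. It is concave and piecewise linear, and $h(\tau)\ge\rho\tau$.

*There are few slopes.* Suppose that $h$ has slope $\sigma$ on an interval of positive length, and consider the corresponding segment of points $\tau p+h(\tau)e$. Some defining inequality of $P'$ is tight at its midpoint and has a left-hand side $\varphi$ with $\varphi(e)>0$. Scale so that $\varphi(e)=1$.

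The inequality is tight on the whole segment, so $\varphi(p)=-\sigma$. Also, $\varphi$ vanishes on $Z_{j-1}$, because it is bounded above on $P'$. The maximizers of $x\mapsto\varphi(Ax)$ on $\mathcal S$ form a closed set $\mathcal S'$, and the segment lies in $\operatorname{conv}(A\mathcal S')$.

By Lemma 17, $p+\sigma e$ lies in the span of $\mathcal T\cap\ker\varphi$. This span does not contain $e$, so it determines $\sigma$. Thus $h$ has at most $2^{|\mathcal T|}$ slopes. In particular, $h$ is linear on a subinterval of $[N/3,N/2]$ of length $N'\ge N/(6\cdot2^{|\mathcal T|})$. Let $\sigma,\varphi,\mathcal S'$ refer to this subinterval.

*Its slope lies in $\frac1D\mathbb Z$.* Apply Lemma 22 to $\mathcal S'$ and both ends of the segment. This gives $y\in\mathcal S'-\mathcal S'$ with $\|Ay-N'(p+\sigma e)\|\le2E_0$. Since $\mathcal S'$ is closed, $\langle y_\ell\rangle\subseteq\ker\varphi$ for $\ell\ge1$.

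Add to $y_0$ an integer combination of atoms supported on $Y_j$ whose state is within $kc$ of $-N'\sigma e$. Now $\|Ay-N'p\|\le2E_0+kc$ and $\langle y_0\rangle\subseteq Z_j$. For large $N$, Lemma 21 gives
$$Dp\in(G_0\cap Z_j)+\ker\varphi.$$
Applying $\varphi$ shows that $D\sigma\in\mathbb Z$. Hence $|\sigma-\rho|\ge\alpha-\rho$.

*Conclusion.* Take $\tau$ in the subinterval. If $\sigma\ge\rho$, concavity gives $h(\tau)\ge h(0)+\sigma\tau\ge\alpha\tau$. If $\sigma<\rho$, then concavity and $N-\tau\ge\tau$ give
$$h(\tau)\ge h(N)-\sigma(N-\tau)\ge\rho\tau+(\rho-\sigma)(N-\tau)\ge\alpha\tau.$$
As $\tau(p+\rho e)\in P'$, in both cases $\tau(p+\alpha e)\in P'$. Since $0\in P'$ and $\tau\ge N/3$, also $\frac N3(p+\alpha e)\in P'$. ∎

Put $c_2=2(3D)^k$.

**Lemma 25 (Merging Lemma).** *There is a positive integer $N_2$, computable from $\gamma,\beta,T$, with the following property. Let $N$ be a positive multiple of $N_2$, let $z\in\Lambda$ with $z_0=0$, and let $p\in H$ satisfy $Az\in2Np+W_0$. Then some $x\in\Lambda$ with $x\sqsubseteq z$ satisfies*
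$$Ax\in(Np+W_0)\cap\frac N{c_2}H.$$

*Proof.* Take for $N_2$ a sufficiently large multiple of $c_2N_0$. We subtract $2\cdot3^k$ vectors of $\Lambda$ from $z$ in turn. Each will be $\sqsubseteq$ the current remainder and have its image in
$$\Big(\frac N{2\cdot3^k}\,p+W_0\Big)\cap\frac N{c_2}H.$$
Their sum is the required $x$.

Before each subtraction, the remainder $z'$ satisfies $Az'\in N'p+W_0$ with $N'\ge N$. Hence $Np\in P(z')+Z_k$. Applying Lemma 24 for $j=k,\dots,1$ gives $p^*\in H\cap(D^kp+W_0)$ with $(2N/c_2)p^*\in P(z')$. Lemma 23 then supplies a vector $\sqsubseteq z'$ with image $(N/c_2)p^*$, as needed. ∎

### 3.6 Proof of Theorem 3

Put $c_3=2\kappa(\kappa+1)^k$, and with binary logarithms let
$$t=\lceil q\log(\kappa c_2)\rceil,\qquad T=5^t,\qquad h=\lceil(\log n)/t\rceil,\qquad M=c_3\,\kappa\,N_2\,(\kappa c_2)^h.$$
Here $N_2$ comes from Lemma 25 for this $T$. The definition is not circular, because $c_2$ does not depend on $T$. We have $(\kappa c_2)^h\le\kappa c_2\,n^{1/q}$, so $M$ has the claimed size.

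Let $Az\in M\cdot A\mathbb Z^n$. Call a set $X$ *$N$-halvable* if some $x\in\mathbb Z^X$ satisfies
$$x\sqsubseteq z,\qquad Ax\in N\cdot A\mathbb Z^n,\qquad A(z_X-2x)\in W_X.$$
Since $W_{[n]}=\{0\}$, it suffices to show that $[n]$ is $N$-halvable for some $N$.

*Step 1: Every leaf $X$ is $(M/c_3)$-halvable.* Write $Az=MAw$ with $w\in\mathbb Z^n$, and put $p=Aw_X$. Then $Az_X\in Mp+W_X$. Let $B$ be a basis of $\bar X$. There is a real vector $v$ supported on $X\cup B$ with $v_X=z_X/M$ and $Av=p$. Consider the polytope
$$\{y\in\mathbb R^n\mid Ay=p,\ \lfloor v\rfloor\le y\le\lceil v\rceil\}.$$

At a vertex, the fractional coordinates belong to independent columns. So all vertices lie in $\frac1\kappa\mathbb Z^n$, by Lemma 7. Every point $y$ of the polytope has $Ay_B=p-Ay_X\in W_X$. Thus $y_B$ lies in a fixed subspace of dimension at most $k$, and takes at most $\nu=(\kappa+1)^k$ values at the vertices.

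Group the vertices by this value. We obtain a convex combination $v=\sum_j\theta_jy^j$ of at most $\nu$ points of the polytope, with every $\kappa y^j_B$ integral. Choose multiples $\theta'_j\in[0,\theta_j]$ of $1/(2\nu)$ with sum $1/2$. This is possible because rounding all $\theta_j$ down loses less than $1/2$.

Put $\tilde x=M\sum_j\theta'_jy^j_X$. Each $y^j_X$ is sign-compatible with $z_X$ and vanishes where $z_X$ does, so $\tilde x\sqsubseteq z_X$. Moreover,
$$A\tilde x=M\sum_j\theta'_j(p-Ay^j_B)\in\Big(\frac M2p+W_X\Big)\cap\frac M{c_3}A\mathbb Z^n.$$
As $\kappa$ divides $M/c_3$, Lemma 7 gives $A\tilde x\in A\mathbb Z^X$. Since $X$ is unimodular, the nonempty polytope $\{x\mid x\sqsubseteq z_X,\ Ax=A\tilde x\}$ has an integer vertex. This vertex is the required vector.

*Step 2: Merging.* Let $X$ be the disjoint union of $N$-halvable sets $X_1,\dots,X_T$, some possibly empty, and let $X_0=\bar X$. Assume that all $\lambda(X_\ell)\le k$, that $2N\mid M$, and that $\kappa c_2N_2\mid N$. We show that $X$ is $N/(\kappa c_2)$-halvable.

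Let $x^*$ be the sum of the vectors that show $X_1,\dots,X_T$ to be $N$-halvable, and put $s=z_X-2x^*$. We have $A(z-2x^*)=2NAw$ for some $w\in\mathbb Z^n$. In other words,
$$s+z_0-2Nw\in\ker_{\mathbb Z}A.\tag{3}$$

Let $\ell\ge1$. By (3), $s_\ell-2Nw_\ell\in\Lambda^{X_\ell}$. Since $As_\ell\in W_\ell$, also $Aw_\ell\in W_\ell$. Lemma 7 then gives $\kappa w_\ell\in\Lambda^{X_\ell}$, and hence $s_\ell\in\Lambda^{X_\ell}$.

So $s\in\Lambda$ and $p:=\kappa Aw_X\in H$. By (3), $As\in2(N/\kappa)p+W_0$. Lemma 25 yields an integer vector $x'\sqsubseteq s$ with
$$A(s-2x')\in W_0=W_X,\qquad Ax'\in\frac N{\kappa c_2}A\mathbb Z^n.$$
The vector $x=x^*+x'$ lies between $x^*$ and $z_X-x^*$, so $x\sqsubseteq z_X$. As $z_X-2x=s-2x'$, it has all three required properties.

*Step 3: The recursion.* We use a standard way of balancing a tree, as in [1]. A *region* is a subtree of the decomposition with at most two edges leaving it. Its *size* is the number of leaves of the decomposition that it contains. The columns at these leaves form a set with $\lambda\le2\beta=k$.

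The leaves in a region of size at least two can be partitioned among at most five regions of at most half its size. For size two, take the two leaves. Otherwise, delete an inner node so that each of the at most three remaining components has at most half the size. At most one component has three leaving edges. In that component, also delete the node where the paths between these three edges meet.

Doing this $t$ times divides a region of size at most $2^{ti}$, where $i\ge1$, into at most $T$ regions of size at most $2^{t(i-1)}$. By Steps 1 and 2 and induction on $i\le h$, the column set of every region of size at most $2^{ti}$ is $M/(c_3(\kappa c_2)^i)$-halvable. The divisibility conditions of Step 2 hold by the choice of $M$. For $i=h$ this includes the whole tree. ∎

## 4 Applications

### 4.1 Small Treewidth and Treedepth

The *incidence graph* of $A$ joins row $i$ to column $j$ when $A_{ij}\ne0$. Let $\operatorname{tw}_I(A)$ be its treewidth. We include a proof of the following standard bound.

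**Lemma 26.** $\operatorname{bw}(A)\le\operatorname{tw}_I(A)+1$.

*Proof.* Take an optimal tree decomposition. By copying bags, make the tree subcubic and give each column its own leaf whose bag contains it. Pruning the other leaves and suppressing nodes of degree two gives a branch decomposition.

Let an edge split the columns into $X$ and $\bar X$, and let $S$ be the bag at one of its ends. Every row that meets both $X\setminus S$ and $\bar X\setminus S$ belongs to $S$. So the spans of these two sets intersect in dimension at most the number of rows in $S$. Restoring a column of $S$ raises this dimension by at most one. Hence $\lambda(X)\le|S|$. ∎

**Corollary 27 (Treewidth).** *Given $\gamma\ge g_\infty(A)$, (IP) can be solved in time $g(r,\gamma,\operatorname{tw}_I(A))\operatorname{poly}(n,L)$.*

We have $\operatorname{tw}_I(A)\le\min\{\operatorname{tw}_P(A),\operatorname{tw}_D(A)\}+1\le d+1$; see [7]. So Corollary 27 contains both treewidth results of [7]. In the dual case it replaces $g_1$ by $g_\infty$ and removes $a$, and in both cases it adds arbitrary columns.

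Moreover, $g_\infty(A)$ is bounded by a computable function of $a$ and $d$ [7, Section 2.4]. This recovers the main theorem of [7] and its extension in [16], including 4-block programs. The classes of [2, 3] in Table 1 follow as well, since row operations preserve our parameters.

### 4.2 Allocation in Batches on Trees

Consider an integer flow on an oriented tree, with flow conservation at the inner nodes. Each leaf supplies or consumes in batches of a given size in $\{1,\dots,a\}$. There is one variable per edge, and at a leaf edge it counts batches. Let $A$ be the resulting constraint matrix. Neither the depth nor the degrees of the tree are restricted.

**Lemma 28.** $g_\infty(A)\le a^2$.

*Proof.* A *side* of an edge $e$ consists of $e$ and one component of the tree without $e$. A flow on a side must satisfy the conditions at the nodes of that component.

Every such flow with nonzero value on $e$ has a conformal subflow whose absolute value on $e$ is in $[1,a]$. If the value is already that small, take the whole flow. Otherwise, at a leaf take one batch. At an inner node, apply induction to an edge that continues the flow through that node, and extend the result to $e$.

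Now let a kernel vector carry more than $a^2$ on $e$. On each side we can successively remove $a$ such subflows. By the pigeonhole principle on prefix sums, two lists of $a$ integers in $[1,a]$ have nonempty sublists with equal sums. Joining the corresponding subflows gives a nonzero conformal kernel vector that carries at most $a^2$ on $e$. So the original vector is not a Graver element. ∎

The incidence graph of $A$ is a tree, so Corollary 27 applies.

**Corollary 29.** *Allocation in batches on a tree, with convex edge costs, edge bounds, and node demands that are arbitrary integral affine functions of $r$ global variables, is solvable in time $g(r,a)\operatorname{poly}(n,L)$.*

These matrices show that our class is strictly larger than those of [7, 16]. Take a path of $s$ inner nodes with leaves attached to each. After deleting any $r$ columns, an intact segment of $s'=\Omega(s/(r+1))$ inner nodes remains.

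This segment supports a circuit with at least $s'$ nonzero entries. Bounded coefficients and bounded dual treedepth imply bounded $g_1$ [7], so no row-equivalent matrix has both.

The column matroid of a segment is connected, so its primal graph is connected in every representation. Deleting one column leaves an intact segment of about half the length. Hence every row-equivalent matrix has primal treedepth $\Omega(\log s')$.

## 5 Hardness

Standard reductions show that Theorem 1 needs all three parameters.

**Proposition 30.** *With a linear objective, (IP) is $\mathsf{NP}$-hard in each of the following cases:*

1. *$r=0$ and $g_\infty(A)\le2$;*
2. *$r=0$ and $\operatorname{bw}(A)\le1$;*
3. *$A$ is an identity matrix and $r$ is unrestricted.*

*Proof.* For the first case, encode Vertex Cover by the equations $x_v+x_w-s_{vw}=1$ over $0/1$ variables. Given a kernel vector $(x,s)$ and $j\ge1$, put $x^j_v=\operatorname{sign}(x_v)$ if $|x_v|\ge j$, and $x^j_v=0$ otherwise. Put $s^j_{vw}=x^j_v+x^j_w$. Then $(x,s)$ is the conformal sum of the kernel vectors $(x^j,s^j)$, which have norm at most $2$.

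The second case contains Subset Sum, which has one row. In the third case $x$ is a vector of slack variables, so any bounded system $Cy\le b$ can be expressed. ∎
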